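# BEATS ADD IN QUADRATURE AND ALIASES COUNT BITS: WHAT A WINDOW GUARANTEES FOR RESIDUE SPECTRA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rotary spectrum made of the harmonics of $K$ pairwise coprime periods produces logits that are sums of $K$ periodic sequences. We ask how large such a logit can become if it is bounded by one on $L$ training offsets. For every window at least twice the sum of the periods, we determine this amplification up to a factor depending only on $K$. The beats of one frequency multiply, and the contributions of different frequencies add in quadrature. For three periods the answer is a continued-fraction formula with absolute constants. A second law has constants independent of $K$. If $L$ is at least four times the slowest beat and below the product $H$ of the periods, the amplification has order $\log H/\log L$. The slowest beat is the sharp threshold between linear and exponential growth in $K$, in the worst case over the periods. For fixed $K$ there is no jump at that length. All results concern worst-case kernels, not trained models.

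## 1 INTRODUCTION

For fixed content, a rotary attention logit (Su et al., 2024) is a trigonometric polynomial of the offset. Anonymous (2026) studies *residue spectra*, in which this polynomial is a sum of sequences with coprime periods $q_1<\dots<q_K$. That paper shows that the training window determines the logit stably once it is longer than the slowest beat $B=q_{K-1}q_K$. It also shows that Chinese-remainder aliases persist beyond that length, and its sweep over $L$ finds no threshold at $B$. It does not quantify the aliases or the combined effect of many unresolved beats. We therefore ask: *if a residue logit stays in $[-1,1]$ on the window, how large can it be elsewhere?*

Call the answer $A(L)$. It is infinite for $L<R=\sum_k q_k-K+1$ and equals one for $L\ge H=\prod_k q_k$. Between these lengths it obeys two laws, one for beats and one for aliases.

**Scope.** The moduli are pairwise coprime, and every harmonic and a content plane are available. We take the worst case over kernels and over all offsets.

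**Contributions.**

- **A formula in the beats.** For $L\ge2\sum_k q_k$, an explicit sum over beats gives $A(L)$ up to a factor depending only on $K$ (Theorem 1). No factor depending on the number of frequencies is lost.
- **A law for aliases.** For $4B\le L<H$, $A(L)$ has order $\log H/\log L$ with absolute constants. The leading constant is 2 when $\log L/\log q_K\to\infty$ (Theorem 2).
- **The role of the slowest beat.** A fixed factor above $B$, amplification is at most linear in $K$. A fixed factor below $B$, it can be exponential in $K$ (Proposition 1). For fixed $K$ and most moduli up to $Q$, it is simply of order $1+B/L$ once $L\ge2KQ\log Q$ (Corollary 2).

## 2 RELATED WORK

**Stability of rotary kernels.** The closest work is Anonymous (2026), which supplies the objects and the additive form of the kernel. Its large-sieve bound gives $A(L)\le\sqrt{RL/(L-1-B)}$ for $L>B+1$. Its two-frequency example gives a lower bound of order $B/L$. Super-resolution theory treats clusters of frequencies through the smallest singular value (Moitra, 2015; Batenkov et al., 2020; Li & Liao, 2021). The usual passage from that quantity to a uniform bound loses $\sqrt R$, which can be far larger than $A(L)$. Zhang (2026) proves extrapolation bounds with optimal exponent for arbitrary frequencies. Those bounds are exponential in the number of frequencies and grow with the offset.

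**Sums of periodic sequences.** Fine & Wilf (1965) for two periods, and Sun (2004) for several, show that $R$ consecutive values determine the sum. Our theorems are quantitative forms of that uniqueness statement. We know of no earlier determination of the order of $A(L)$. Dong & Ma (2023) study mean-square extrapolation of additive functions. Becker et al. (2023) obtain dimension-free uniform bounds from product sampling sets, a structure that our window lacks. The lower bound in Theorem 2 uses the logarithmically weighted agreement of Chinese remainder codes (Guruswami et al., 2000).

**Fourier–Dedekind sums and discrepancy.** The proof of Theorem 1 passes through the Fourier–Dedekind sums of Beck et al. (2002), whose coefficients resemble those of the discrepancy function of a lattice. We borrow the dyadic viewpoint of Roth (1954) and the use of Littlewood–Paley theory for lattices from Skriganov (1994). The continued-fraction estimate behind Corollary 1 is known (see Borda, 2021). For general point sets, the $L^1$ and $L^2$ discrepancies can be far apart (Amirkhanyan et al., 2013). Lemma 1 shows that the two norms are always comparable for our sums.

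## 3 RESIDUE KERNELS, BEATS AND AMPLIFICATION

**Residue kernels.** Let $K\ge2$ and let $2\le q_1<\dots<q_K$ be pairwise coprime. Put

$$\Sigma=\sum_k q_k,\qquad R=\Sigma-K+1,\qquad B=q_{K-1}q_K,\qquad H=\prod_k q_k .$$

With $e(x)=e^{2\pi ix}$, a *kernel* is a real sequence

$$p(\Delta)=p_0+\sum_{k=1}^K h_k(\Delta)=\sum_{\xi\in\Xi}a_\xi\,e(\xi\Delta),$$

where $h_k$ is $q_k$-periodic with mean zero. The node set $\Xi\subset\mathbb R/\mathbb Z$ consists of $0$ and the fractions $a/q_k$ with $0<a<q_k$. It has $R$ elements, any two at least $1/B$ apart.

**Beats.** Write $\|x\|$ for the distance from $x$ to the nearest integer. A nonzero node $\xi$ belongs to exactly one modulus, with index $k(\xi)$. For $j\ne k(\xi)$, its beat with the nearest multiple of $1/q_j$ has period

$$B_j(\xi)=\frac{q_j}{\|q_j\xi\|}\le B .$$

**Amplification.** With $W_L=\{0,\dots,L-1\}$, define

$$A(L)=\sup\{\|p\|_\infty:\ p\text{ a kernel},\ |p|\le1\text{ on }W_L\}.$$

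Translating the window or allowing complex kernels does not change $A(L)$. A dimension count gives $A(L)=\infty$ for $L<R$.

This constant also measures overshoot, which is what matters for softmax. Suppose the logits on the window span an interval of length $w>0$. Shifting and rescaling shows that a far logit can exceed all of them by $(A(L)-1)w/2$, and by no more.

We write $X\asymp Y$ when $X/Y$ lies between two positive constants. These are absolute unless subscripts indicate otherwise.

## 4 THEORY: WHAT THE WINDOW GUARANTEES

All proofs are in Appendix B.

**Theorem 1 (Beats add in quadrature).** *Let*

$$\Phi(L)^2=1+\sum_{\xi\in\Xi\setminus\{0\}}\Bigg[\prod_{j\ne k(\xi)}\Big(1+\frac{B_j(\xi)^2}{L^2}\Big)-1\Bigg].$$

*For every $L\ge1$ we have $A(L)\ge c_K\Phi(L)$. If $L\ge2\Sigma$, or if $L\ge\Sigma$ and $q_K\le2q_1$, then also $A(L)\le C_K\Phi(L)$. The positive constants depend only on $K$.*

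In words, each unresolved beat multiplies the weight of its node by roughly the beat period divided by $L$. The weights then combine like independent errors. This is unexpected because the problem is posed entirely in the uniform norm, where one would expect them to add. The reason is Lemma 1, which compares an $L^1$ norm with an $L^2$ norm uniformly in the moduli.

For long windows $\Phi(L)$ approaches one, and the remaining information lies in the dependence on $K$.

**Theorem 2 (Aliases count bits).** *Let $2\le L<H$ and $\Theta=\log H/\log L$.*

*(i) $A(L)\ge2\Theta-1$, and a kernel bounded by one on the window takes this value at the offset $L$.*

*(ii) If $L>q_KR$, then*

$$A(L)\le\frac{2\log H}{\log L-\log(q_KR)}-1 .$$

*(iii) If $L\ge4B$, then $A(L)\asymp\Theta$.*

Since $R\le q_K^2$, parts (i) and (ii) give $A(L)+1\sim2\Theta$ whenever $\log L/\log q_K\to\infty$. Thus the amplification is governed by the number of bits in a full position, divided by the number of bits in a training offset. The kernel in (i) is an affine function of $\log\gcd(\Delta-L,H)$.

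**Proposition 1 (The slowest beat is the threshold for many moduli).**

*(i) If $L>B+1$, then $A(L)\le10K\sqrt{L/(L-1-B)}$. In particular $A(L)\le16K$ for $L\ge2B$.*

*(ii) For every $K\ge2$ and $0<\beta<1$, there are pairwise coprime moduli with*

$$A(\lfloor\beta B\rfloor)\ge\tfrac12\sin(\pi\beta/2)^{-(K-1)} .$$

Part (i) replaces the factor $\sqrt R$ in the earlier bound by $10K$, so the sizes of the moduli no longer enter.

## 5 CONSEQUENCES

### 5.1 Q1: Which triples of moduli extrapolate best?

For $K=3$ and each index $k$, let $i<j$ be the other two indices. Define $0<b_k<q_k$ by $b_kq_i\equiv q_j\pmod{q_k}$. Let $\kappa$ be the sum of the squares of all partial quotients of the three fractions $b_k/q_k$.

**Corollary 1 (Three moduli).** *For $K=3$ and $L\ge2\Sigma$,*

$$A(L)\asymp1+\frac BL+\frac{H\sqrt\kappa}{L^2}.$$

*For the triple $(n-1,n,n+1)$ with $n\ge4$ even, $\kappa\asymp n^2$. For the Pythagorean triple $(y^2-x^2,\,2xy,\,x^2+y^2)$, where $2\le x<y$ are consecutive Fibonacci numbers of opposite parity, $\kappa\asymp\log y$.*

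Take moduli of size about $n$ and $L=2\Sigma$. Consecutive integers then amplify by order $n^2$. Triples such as $(39,80,89)$ amplify by order $n\sqrt{\log n}$, which is optimal by Corollary 2(i). Both families have a slowest beat of order $n^2$, so that beat does not distinguish them. In the Fibonacci family every single node has weight $O(n)$, so the sum over nodes in Theorem 1 cannot be replaced by a maximum.

### 5.2 Q2: When is the slowest beat the whole answer?

**Corollary 2 (All moduli and typical moduli).**

*(i) For all moduli and all $L$, $A(L)\ge c_K\,HL^{1-K}(\log q_K)^{(K-2)/2}$.*

*(ii) Fix $K$ and $\delta>0$. For all large $Q$, all but a fraction $\delta$ of the pairwise coprime $K$-tuples in $[2,Q]$ satisfy $A(L)\asymp_{K,\delta}1+B/L$ simultaneously for all $L\ge2KQ\log Q$.*

For $K\ge3$ comparable moduli and $L=2\Sigma$, part (i) exceeds $B/L$ by an unbounded factor. A window longer by a logarithmic factor makes the simple law $1+B/L$ typical.

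### 5.3 Q3: Should a sweep over $L$ show a threshold?

For fixed $K$, the worst case has no jump. Since $\Phi(L)\le2^{K-1}\Phi(2L)$, Theorem 1 gives $A(L)\le C_KA(2L)$ for all $L\ge2\Sigma$. The sharp transition of Proposition 1 appears only as $K$ grows. This agrees with the sweep of Anonymous (2026), which used four or five moduli.

A resolved window still permits overshoot. For that paper's moduli $(5,7,11,13,17)$ at $L=512>2B$, Theorem 2(i) gives $A(L)>2.63$. The first unseen logit can exceed every trained one by more than $0.81$ times their whole range.

## 6 DISCUSSION AND CONCLUSION

**What changes.** Resolving every beat leaves an amplification that decreases only like $1/\log L$. For $L\ge4B$, keeping $A(L)$ bounded as moduli are added requires a window of length at least a fixed power of $H$.

**Limitations.** We have not optimised the constants, and those of Theorem 1 depend on $K$. For $R\le L<2\Sigma$ its upper bound is proved only in the stated case of comparable moduli. We do not treat periods with common factors. We ran no experiments and do not claim that training finds the extremal kernels.

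**Conclusion.** For pairwise coprime moduli, the order of the worst far logit can be computed from the moduli before training. For fixed $K$ and $L\ge2\Sigma$ it is a sum over beats. Uniformly in $K$, for $4B\le L<H$, it is a ratio of two logarithms.

## A NOTATION

| symbol | meaning |
|---|---|
| $T$, $T_j$ | the shift $Tu(n)=u(n+1)$, and $T^{q_j}$ |
| $U$ | sum of independent uniform variables on $\{0,\dots,q_j-1\}$, $1\le j\le K$ |
| $k$, $S$, $d$ | an index, a set of other indices, and the size of $S$ |
| $\Vert\cdot\Vert_1,\Vert\cdot\Vert_2,\Vert\cdot\Vert_4$ | for functions, norms under the uniform probability measure |
| $F*g$ | $q^{-1}\sum_{m\bmod q}F(\cdot-m)g(m)$, for $q$-periodic $F$ and $g$ |

## B PROOFS

We use two elementary facts. By the Chinese remainder theorem, the oscillation of $p$ is the sum of the oscillations of the $h_k$. Since each $h_k$ has mean zero,

$$\sum_k\|h_k\|_\infty\le2\|p\|_\infty. \tag{1}$$

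The variable $U$ lies in $W_R$ and is uniform modulo every $q_j$. Therefore

$$\mathbb E\,p(n+U)=p_0\quad\text{for all }n. \tag{2}$$

In particular, $|p_0|\le1$ if $|p|\le1$ on $W_L$ and $L\ge R$.

For nonempty $S\not\ni k$, define

$$F_{k,S}(n)=\sum_{a=1}^{q_k-1}\frac{e(an/q_k)}{\prod_{j\in S}(1-e(aq_j/q_k))},\qquad N_{k,S}^2=\sum_{a=1}^{q_k-1}\prod_{j\in S}\Big\|\frac{aq_j}{q_k}\Big\|^{-2}.$$

The Fourier–Dedekind sum $F_{k,S}$ is real. Convolution with it kills constants and inverts $\prod_{j\in S}(1-T_j)$ on mean-zero $q_k$-periodic sequences. Parseval's identity gives $\|F_{k,S}\|_2\asymp_dN_{k,S}$. Expanding the product in Theorem 1 gives

$$\Phi(L)^2=1+\sum_k\sum_{S\ne\emptyset}\Phi_{k,S}^2,\qquad \Phi_{k,S}=N_{k,S}\prod_{j\in S}\frac{q_j}L. \tag{3}$$

For a singleton, $q_k^2\le N_{k,\{j\}}^2\le\frac{\pi^2}3q_k^2$, so $\Phi_{k,\{j\}}\asymp q_jq_k/L$.

**Lemma 1 (Fourier–Dedekind sums are not concentrated).** *We have $\|F_{k,S}\|_1\asymp_dN_{k,S}$.*

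*Proof.* Write $q=q_k$ and $F=F_{k,S}$. Constants may depend on $d$. Since $\|F\|_1\le\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}$, it suffices to prove $\|F\|_4\le C\|F\|_2$.

For $a\not\equiv0$, let $x(a)\in\mathbb Z^d$ list the residues of $aq_j$, $j\in S$, in $(-q/2,q/2]$. By coprimality no coordinate vanishes, and each coordinate determines $a$. Let $X$ be the set of these vectors, and put

$$\Pi(x)=\prod_j|x_j|,\qquad f(t)=\sum_{x\in X}\frac{e(x\cdot t)}{\Pi(x)}\quad(t\in\mathbb R^d/\mathbb Z^d).$$

The $a$-th coefficient of $F$ has size comparable to $q^d/\Pi(x(a))$, so $\|F\|_2\asymp_d q^d\|f\|_2$.

If $a_1+a_2\equiv a_3+a_4\pmod q$, then $x(a_1)+x(a_2)-x(a_3)-x(a_4)\in q\{-1,0,1\}^d$. Expanding $\|F\|_4^4$ therefore bounds it by $Cq^{4d}$ times a sum of $3^d$ Fourier coefficients of $|f|^4$. Each is at most $\|f\|_4^4$. It remains to prove $\|f\|_4\le C\|f\|_2$.

For $r\in\{1,2,\dots\}^d$, let $f_r$ be the part of $f$ with $2^{r_j-1}\le|x_j|<2^{r_j}$ for all $j$. Let $n_r$ be its number of terms, and write $|r|=\sum_jr_j$. The product Littlewood–Paley theorem (see Dũng et al., 2018) states that $\|f\|_4\le C\|(\sum_r|f_r|^2)^{1/2}\|_4$. The triangle inequality and the bound $\|f_r\|_4^2\le\|f_r\|_\infty\|f_r\|_2$ then give

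$$\|f\|_4^2\le C\sum_r\|f_r\|_4^2\le C\sum_rn_r^{3/2}4^{-|r|}.$$

We claim that for every nonempty block $r$ there is $y\in X$ with

$$|y_j|<2^{r_j+1}\ \text{ for all }j,\qquad \Pi(y)\le2^{|r|+d+1}/n_r .$$

If $n_r=1$, take the point of the block. Otherwise, two of its points $x(a),x(a')$ have first coordinates within $2^{r_1+1}/(n_r-1)\le2^{r_1+2}/n_r$ of each other. Then $y=x(a-a')$ works, because $|y_j|\le|x_j(a)-x_j(a')|$.

The claim gives $n_r^{3/2}4^{-|r|}\le C2^{-|r|/2}\Pi(y)^{-3/2}$. Summing geometric series,

$$\|f\|_4^2\le C\sum_{y\in X}\Pi(y)^{-3/2}\sum_{r:\ 2^{r_j+1}>|y_j|\ \forall j}2^{-|r|/2}\le C\sum_{y\in X}\Pi(y)^{-2}=C\|f\|_2^2 .\qquad\square$$

**Proof of Theorem 1, upper bound.** Let $|p|\le1$ on $W_L$, and put $m_j=1+\lfloor(L-\Sigma)/(Kq_j)\rfloor$. Then $\sum_jm_jq_j\le L$.

We also have $m_j\ge L/(4Kq_j)$. If $L\ge2\Sigma$, this follows from $L-\Sigma\ge L/2$. Otherwise $q_K\le2q_1$, so $L<2\Sigma\le4Kq_j$.

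Define

$$M_j=\frac1{m_j}\sum_{i=0}^{m_j-1}T_j^i,\qquad V_j=1-T_j^{m_j},\qquad Y_j=1-M_j .$$

Both $V_j$ and $Y_j$ kill $q_j$-periodic sequences. As polynomials in $T$, they have degree at most $m_jq_j$ and absolute coefficient sum at most 2.

Fix $k$. For each set $S\not\ni k$, including the empty set, put

$$g_S=\prod_{j\in S}V_j\prod_{j\notin S\cup\{k\}}Y_j\;p .$$

This operator kills $p_0$ and every $h_j$ with $j\ne k$. Hence $g_S$ is $q_k$-periodic with mean zero. Its values at $0,\dots,q_k-1$ use $p$ only on $W_L$, so $\|g_S\|_\infty\le2^{K-1}$.

Since $V_j=m_j(1-T_j)M_j$, on mean-zero $q_k$-periodic sequences we have

$$1=m_j^{-1}(1-T_j)^{-1}V_j+Y_j\qquad(j\ne k).$$

Multiplying these identities and applying the result to $h_k$ gives

$$h_k=g_\emptyset+\sum_{S\ne\emptyset}\frac{F_{k,S}*g_S}{\prod_{j\in S}m_j}.$$

Now $\|F_{k,S}*g_S\|_\infty\le2^{K-1}\|F_{k,S}\|_1$, so $\|h_k\|_\infty\le C_K(1+\sum_{S\neq\emptyset}\Phi_{k,S})$. Sum over $k$ and use $|p_0|\le1$ and (3). $\square$

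**Proof of Theorem 1, lower bound.** We may assume $L\ge R$. Since $A(L)\ge1$, by (3) it suffices to prove $A(L)\ge c_K\Phi_{k,S}$ for each $k$ and nonempty $S$. Put $F=F_{k,S}$ and $g(m)=\operatorname{sign}F(-m)$, so that $(F*g)(0)=\|F\|_1$.

For a sequence $v$ on $n\ge0$, let $I_jv$ be the solution of $(1-T_j)I_jv=v$ that vanishes on $[0,q_j)$. Then $|I_jv(n)|\le(n/q_j)\max_{[0,n]}|v|$. Apply the operators $I_j$, $j\in S$, to $g$ in any order, and call the result $u$. It satisfies

$$\prod_{j\in S}(1-T_j)\,u=g,\qquad |u(n)|\le G:=\prod_{j\in S}\frac{2L}{q_j}\quad(0\le n\le2L).$$

The operator $(1-T_k)\prod_{j\in S}(1-T_j)$ annihilates $u$. Its characteristic polynomial has a root of order $d+1$ at 1. By coprimality its other roots are simple. Hence $u=P+p$, where $P$ is a polynomial of degree at most $d$ and $p$ is a kernel with $p_0=0$ that uses only the moduli indexed by $S\cup\{k\}$.

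Applying $\prod_{j\in S}(1-T_j)$ shows that $g$ and $\prod_{j\in S}(1-T_j)h_k$ differ by a constant. Thus $h_k=F*g$, and (1) gives $\|p\|_\infty\ge\|F\|_1/2$.

It remains to bound $P$ on the window. By (2), the polynomial

$$\widetilde P(n)=\mathbb E\,P(n+U)=\mathbb E\,u(n+U)$$

is bounded by $G$ at the integers $0\le n\le L$. Write $P=\sum_i\beta_i(n/L)^i$ and $\widetilde P=\sum_i\tilde\beta_i(n/L)^i$. The points $i\lfloor L/d\rfloor$, $0\le i\le d$, are at least $L/(2d)$ apart, so Lagrange interpolation gives $|\tilde\beta_i|\le C_dG$. Moreover,

$$\tilde\beta_i=\sum_{l\ge i}\binom li\,\mathbb E[(U/L)^{l-i}]\,\beta_l .$$

This system is triangular, with unit diagonal and entries at most $2^d$. Hence $|\beta_i|\le C_dG$, and $|p|\le C_dG$ on $W_L$.

We conclude that $A(L)\ge c_d\|F\|_1/G$. By Lemma 1 this is at least $c_K\Phi_{k,S}$. $\square$

**Proof of Proposition 1.** (i) Let $|p|\le1$ on $W_L$. We use the lower large sieve (Montgomery & Vaughan, 1974; Moitra, 2015). For nodes at least $1/B$ apart and $L>B+1$, it states that

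$$(L-1-B)\sum_\xi|a_\xi|^2\le\sum_{\Delta\in W_L}|p(\Delta)|^2 .$$

The right side is at most $L$.

Fix an offset $x$, with residue $x_k\in[0,q_k)$ modulo $q_k$. Put $n_k=\lceil\lfloor L/q_k\rfloor/2\rceil$. Since $L/q_k\ge2$, we have $2n_k\ge2L/(3q_k)$. Let $Z_k=x_k+q_k(V+V')$, with $V,V'$ independent and uniform on $\{0,\dots,n_k-1\}$. Then $Z_k\in W_L$. For a nonzero node with $k(\xi)\ne k$,

$$|\mathbb E\,e(\xi Z_k)|\le(2n_k\|q_k\xi\|)^{-2}\le\frac{9B_k(\xi)^2}{4L^2}.$$

Put $b(\xi)=\sum_{k\ne k(\xi)}B_k(\xi)^2$. Since $h_k(Z_k)=h_k(x)$, summing over $k$ gives

$$\Big|\sum_k\mathbb E\,p(Z_k)-(K-1)p_0-p(x)\Big|\le\frac9{4L^2}\sum_{\xi\ne0}|a_\xi|\,b(\xi). \tag{4}$$

The singleton estimate after (3) gives $\sum_\xi b(\xi)\le\frac{\pi^2}3K^2B^2$.

To bound a single $b(\xi)$, consider the nearest multiples of $1/q_k$ to $\xi$. Those that are nonzero are distinct points of the $1/B$-separated set $\Xi$, so they contribute at most $\frac{\pi^2}3B^2$. Those equal to zero contribute at most $(K-1)q_K^2$. This is at most $B^2/4$, because $q_{K-1}\ge K$.

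Consequently,

$$\sum_\xi b(\xi)^2\le\frac{\pi^2}3\Big(\frac{\pi^2}3+\frac14\Big)K^2B^4 .$$

By Cauchy–Schwarz and $B<L$, the right side of (4) is at most $8K\sqrt{L/(L-1-B)}$. Therefore $|p(x)|\le2K-1+8K\sqrt{L/(L-1-B)}$, which proves the first claim. For $L\ge2B\ge12$ the square root is at most $\sqrt{12/5}$, which proves the second.

(ii) Take $q_k=1+(N+k)K!$. A prime dividing two of these numbers would be at most $K$, which is impossible because all are $1$ modulo $K!$. The nodes $\xi_k=(N+k)/q_k$ satisfy $\xi_{k+1}-\xi_k=1/(q_kq_{k+1})$. Hence $B(\xi_k-\xi_1)\to k-1$ as $N\to\infty$. Uniformly for $|\Delta|\le B$,

$$\Big|\sum_{k=1}^K(-1)^{k-1}\binom{K-1}{k-1}e(\xi_k\Delta)\Big|=|2\sin(\pi\Delta/B)|^{K-1}+o(1).$$

On $\lfloor\beta B\rfloor$ consecutive offsets centred at zero, this is at most $(2\sin(\pi\beta/2))^{K-1}+o(1)$. At $\lfloor B/2\rfloor$ it equals $2^{K-1}+o(1)$. Take $N$ large. $\square$

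**Proof of Theorem 2.** (i) The sequence

$$v(\Delta)=\log\gcd(\Delta-L,H)=\sum_k\log\gcd(\Delta-L,q_k)$$

is a kernel. On the window $1\le|\Delta-L|\le L$, so $0\le v\le\log L$ there. Also $v(L)=\log H$. Take $p=2v/\log L-1$.

(ii) Put $\ell=\log(L/(q_KR))$ and $\theta=\ell/\log H\in(0,1)$. Divide a circle of circumference $\log H$ into consecutive arcs of lengths $\log q_k$. Choose a uniformly random arc $J$ of length $\ell$, and let $S$ index the arcs whose initial points lie in $J$.

Each index belongs to $S$ with probability $\theta$. All selected arcs except the last lie inside $J$, so

$$q_S:=\prod_{k\in S}q_k\le e^\ell q_K=L/R .$$

Given an offset $x$, let $Z=(x\bmod q_S)+q_SU$, with $U$ independent of $S$. Then $0\le Z<q_SR\le L$. Given $S$, the offset $Z$ agrees with $x$ modulo each $q_k$ with $k\in S$, and it is uniform modulo every other modulus. Therefore

$$\mathbb E\,p(Z)=\theta p(x)+(1-\theta)p_0 .$$

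If $|p|\le1$ on $W_L$, this gives $|p(x)|\le(2-\theta)/\theta$, as claimed.

(iii) The lower bound follows from (i), since $\Theta>1$. For the upper bound, let $|p|\le1$ on $W_L$ and put $g=\sum_{k<K}h_k$. For $1\le i\le q_{K-1}$, the sequence

$$g_i=(T_K^i-1)p=(T_K^i-1)g$$

is bounded by 2 on $W_{L-B}$.

Each of $q_1,\dots,q_{K-1}$ is at most $Y=\sqrt{L/4}$. Repeatedly replace two of them by their product, as long as that product is at most $Y$. This leaves $K'$ pairwise coprime moduli, each at most $Y$, of which at most one is at most $\sqrt Y$. Since $L\ge16$,

$$K'\le1+\frac{4\log H}{\log(L/4)}\le9\Theta .$$

Each $g_i$ is a kernel for the merged moduli. Their slowest beat is at most $Y^2\le(L-B)/2$. Proposition 1(i) therefore gives $\|g_i\|_\infty\le32K'$, and this bound is trivial if $K'=1$. Applying (1) with the original moduli,

$$\sum_{k<K}\|(T_K^i-1)h_k\|_\infty\le64K'. \tag{5}$$

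Over any $q_k$ consecutive values of $i$, the sequence $(T_K^i-1)h_k$ averages to $-h_k$. Disjoint complete blocks of that length cover at least half of $\{1,\dots,q_{K-1}\}$. Averaging (5) over $i$ thus gives

$$\|g\|_\infty\le\sum_{k<K}\|h_k\|_\infty\le128K'.$$

Finally, $p-g$ is $q_K$-periodic and bounded by $1+\|g\|_\infty$ on the window, hence everywhere. So $\|p\|_\infty\le1+256K'\le C\Theta$. $\square$

**Proof of Corollary 1.** The singletons in (3) contribute order $B/L$. For $S=\{i,j\}$, put $q=q_k$ and $\theta=b_k/q$. Substituting $n\equiv aq_i$ and using the symmetry $n\mapsto q-n$,

$$N_{k,S}^2\asymp q^2\sum_{n=1}^{q-1}\frac1{n^2\|n\theta\|^2}.$$

Let $\theta$ have partial quotients $\alpha_1,\dots,\alpha_r$, with $\alpha_r\ge2$, and convergent denominators $1=v_0\le v_1<\dots<v_r=q$.

For $l<r$ we have $\|v_l\theta\|\le1/v_{l+1}$, so the term $n=v_l$ is at least $\alpha_{l+1}^2$. Conversely, the points $n\theta$ with $0\le n<v_{l+1}$ are at least $1/(2v_{l+1})$ apart modulo one. The terms with $v_l\le n<v_{l+1}$ therefore sum to at most $C(v_{l+1}/v_l)^2\le4C\alpha_{l+1}^2$. Hence $N_{k,S}^2\asymp q^2\sum_l\alpha_l^2$, and Theorem 1 gives the formula.

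For $(n-1,n,n+1)$, the middle fraction is $(n-1)/n=[0;1,n-1]$. The partial quotients of any fraction in $(0,1)$ sum to at most its denominator. So $\kappa\asymp n^2$.

The Pythagorean triple is primitive, hence pairwise coprime, and its entries have order $y^2$. The vectors

$$(m_1,m_2,m_3)=(sy-tx,\ sx-ty,\ sy+tx),\qquad s,t\in\mathbb Z,$$

solve $(x^2+y^2)m_1-2xy\,m_2-(y^2-x^2)m_3=0$. They give all integer solutions, because the $2\times2$ minors of these three forms are, up to sign, the three coprime moduli.

Let $z=\max(|s|,|t|)>0$. Since $x/y$ has bounded partial quotients, every nonzero $m_l$ satisfies $|m_l|\ge cy/z$. Any two of the forms have coefficients at most $y$ and determinant of order $y^2$, so one of the two has size at least $cyz$. Thus the product of any two nonzero coordinates has size at least $cy^2$.

For $a\not\equiv0\pmod{q_k}$, the least absolute residues of $aq_j$ and $aq_i$ modulo $q_k$ are, up to sign, two nonzero coordinates of a solution. Hence

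$$\|aq_i/q_k\|\,\|aq_j/q_k\|\ge c/q_k .$$

It follows that $n\|n\theta\|\ge c$ for $0<n<q_k$. Taking $n=v_l$ shows that all partial quotients are bounded. Their number then has order $\log y$, so $\kappa\asymp\log y$. $\square$

**Proof of Corollary 2.** Write $q=q_k$ and $w_a=\prod_{j\in S}\|aq_j/q\|^{-1}$.

(i) Take $k=K$, $S=\{1,\dots,K-1\}$ and $n=\lceil\log_2q\rceil-1$. For $s\in\{0,1,\dots\}^d$ with $|s|=n$, divide the torus into $2^n<q$ half-open boxes with sides $2^{-s_j}$. Two of the $q$ points $(aq_j/q)_j$ share a box. Their difference gives $a\not\equiv0$ with $\|aq_j/q\|<2^{-s_j}$ for all $j$.

For fixed $a$, the sum of $4^{|s|}$ over all $s$ satisfying these inequalities is at most $(4/3)^dw_a^2$. Hence

$$N_{K,S}^2\ge(3/4)^d\binom{n+d-1}{d-1}4^n\ge c_d\,q^2(\log q)^{d-1}.$$

Now use (3) and the lower bound of Theorem 1.

(ii) Draw the moduli independently and uniformly from $\{1,\dots,Q\}$, without ordering them. The probability that they are pairwise coprime tends to a positive limit (Tóth, 2002). It therefore suffices to make the unconditional failure probability small. Set $w_a=0$ if some $\|aq_j/q\|$ vanishes, which never happens for coprime tuples.

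Condition on $q$, fix $0<a<q$, and put $q'=q/\gcd(a,q)$. Modulo one, $aq_j/q=y_j/q'$ with $-q'/2<y_j\le q'/2$. The $y_j$ are independent, and each takes any given value with probability at most $2/q'$.

The event $w_a>s$ requires $0<\prod_j|y_j|<q'^d/s$. Counting the last coordinate first shows that at most $C(\log Q)^{d-1}q'^d/s$ vectors qualify. Therefore

$$\Pr(w_a>s)\le C(\log Q)^{d-1}/s\qquad(s>0).$$

With $t=\lambda Q(\log Q)^{d-1}$, integrating this tail bound gives $\mathbb E\sum_a\min(w_a,t)^2\le Ct^2/\lambda$. By Markov's inequality, $\Pr(N_{k,S}\ge t)\le C/\lambda$.

Outside an event of probability $C_K/\lambda$, we thus have, for all $k$, all nonempty $S$ and all $L\ge2KQ\log Q$,

$$\Phi_{k,S}\le\lambda\,\frac{Q^2}L\Big(\frac{Q\log Q}L\Big)^{d-1}\le\lambda\,\frac{Q^2}L .$$

Outside a further event of probability at most $K/\lambda$, every modulus exceeds $Q/\lambda$, so $B\ge Q^2/\lambda^2$. For large $Q$ these windows satisfy $L\ge2\Sigma$. Choose $\lambda$ large in terms of $K$ and $\delta$. Theorem 1 then gives the upper bound, and the singleton terms of (3) give the lower bound. $\square$
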